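# Byzantine-Robust Federated Learning Is Equivalent to Honest Learning with a Bounded Total Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study federated learning with $N$ stateless workers whose replies have variance $\sigma^2$, when an adaptive adversary corrupts a fraction $\epsilon$ of them, bounded away from one half. Without data heterogeneity, we prove that this system is equivalent, up to logarithmic factors in cost and for every learning task, to a single oracle. The oracle returns unbiased answers of variance $\sigma^2/N$, as honest averaging does, plus perturbations whose squared norms sum to at most $\epsilon\sigma^2$ over the entire run. One direction is an aggregation rule that stores one scalar per worker between iterations and also handles heterogeneous data. The other direction shows that no protocol can extract more from the workers. Neither uses convexity or smoothness. Consequently, $B$ Byzantine workers can spoil only $B$ answers in expectation, however long training lasts. For smooth, mean-squared smooth, and non-smooth non-convex losses, the attack adds only a lower-order term to the adversary-free complexity.

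**Index Terms—** Federated learning, Byzantine resilience, oracle complexity, linear speedup, multilevel Monte Carlo.

## I. Introduction

In federated learning (FL), a server trains a model from stochastic gradients computed by $N$ workers. If all workers are honest, their average is unbiased and has $1/N$ times the variance of one reply. These two properties make the methods of stochastic optimization, including momentum and variance reduction, available to the server.

Byzantine workers threaten both properties. A robust aggregation rule limits the damage in each round, but its output is biased. Xu et al. [1] apply Nesterov's momentum to this output at the server, so that the workers need no state. Their bound for the resulting Byrd-NAFL algorithm retains an error proportional to the gradient variance. Other methods remove this error, but their bounds lose the $N$-fold speedup, and each optimizer needs its own analysis.

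We therefore ask which stochastic oracle a group of workers with a Byzantine minority actually provides. An answer settles the effect of the attack for all optimizers and loss classes at once.

### A. Related Works

*a) Byzantine resilience:* Krum, medians, and trimmed means treat each round separately [2]–[4]. Karimireddy et al. [5] showed that ignoring worker histories leaves an error floor. With a Byzantine fraction $\epsilon$, worker-side momentum reaches gradient norm $\tau$ with a leading cost of $(\epsilon+1/N)L\Delta\sigma^2/\tau^4$ samples per worker [5], [6]. For bounded noise, filtering replaces $\epsilon$ by $\epsilon^2$ [7], [8]. Shi et al. [9] proved that the term $\epsilon L\Delta\sigma^2/\tau^4$ is necessary for methods that see the replies only through a worst-case robust aggregator. Our rule is outside that class.

*b) Reductions to an oracle:* Gaucher et al. [10] reduce the noiseless problem to optimization with inexact gradients. The closest work is that of Dorfman et al. [11], who combine a robust rule with multilevel Monte Carlo. Their estimator has small bias, but its variance bound is of order $(\epsilon+1/N)\sigma^2$ up to logarithms. Kane et al. [12] introduced the idea of bounding an adversary's total influence over many estimation rounds. Their guarantee concerns total error and does not separate bias from noise.

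### B. Our Contributions

- We propose audited multilevel aggregation (AMA). Every answer has conditional variance at most $\sigma^2/N$. Apart from heterogeneity, the squared biases of all answers sum to at most $\epsilon\sigma^2$ (Theorem 1). The workers only compute mini-batch averages.
- We prove the converse: any oracle with these two guarantees can reproduce the whole Byzantine system (Theorem 2). Hence the two models have the same complexity for every task, up to logarithms.
- We deduce that arbitrary non-robust algorithms become robust in an amortized sense. We also obtain full linear speedup for three non-convex problem classes.

AMA builds on randomized multilevel debiasing [13], [14], entropic projections [15], and the median trick [16]. Its main step is to use the multilevel differences as tests. Their true mean is zero even though the gradient is unknown, so the server can learn whom to trust without trusted data.

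**Organization.** Section II defines the two models. Section III presents AMA and the equivalence. Section IV derives non-convex rates, and Section V concludes. Proofs are in the appendices.

## II. Problem Description and Preliminaries

### A. Federated Learning with Byzantine Workers

Let $\mu$ be an unknown map from queries to $\mathbb R^d$. In vanilla FL, a query is a model $x$ and $\mu(x)=\nabla f(x)$. Gradient differences, Hessian-vector products, and function values are also possible queries.

In each round, the server broadcasts a query $q$ and a mini-batch size $b\in\mathbb N$. The *cost* of a run is the sum of its mini-batch sizes, that is, the number of samples per worker.

**Assumption 1 (Clean replies).** Conditional on the past, the clean replies $g_1,\dots,g_N$ of a round are independent, with means $\mu_n(q)$ and $\mathbb E\|g_n-\mu_n(q)\|^2\le\sigma^2/b$, where $\sigma>0$. Moreover,
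$$\frac1N\sum_{n=1}^N\mu_n(q)=\mu(q),\qquad \frac1N\sum_{n=1}^N\|\mu_n(q)-\mu(q)\|^2\le\omega^2 .$$

The *past* includes the current query and any private randomness of the environment drawn so far. The laws of the replies may depend on it. No party sees future coin tosses.

**Assumption 2 (Adaptive adversary).** After seeing the past and the current clean replies, the adversary may corrupt further workers, at most $B$ in the whole run. The server receives $\tilde g_n=g_n$ from uncorrupted workers and arbitrary vectors from the others. We assume $B\ge1$ and $\epsilon:=B/N\le\frac12-\delta$ for a fixed $\delta>0$.

We call this system $\mathrm{BYZ}(N,B,\sigma,\omega)$ and write $H=N-B$. A fixed Byzantine set, as in [1], is a special case: assign its members the clean reply $\mu(q)$. Constants in $O(\cdot)$ and $\lesssim$, and those denoted by $C$, depend only on $\delta$.

### B. The Reference Oracle

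The oracle $\mathrm{REF}(v,\mathcal E)$ answers its $k$-th call $q_k$ by
$$\nabla_k=\mu(q_k)+\xi_k+e_k,\qquad \mathbb E_k\xi_k=0,\quad \mathbb E_k\|\xi_k\|^2\le v,\quad \sum_k\|e_k\|^2\le\mathcal E. \tag{1}$$
Here $\mathbb E_k$ conditions on the past, and the last bound holds surely. The perturbation $e_k$ may depend on $\xi_k$. We call it *predictable* if it is determined by the past. Averaging $N$ honest workers gives $\mathrm{REF}(\sigma^2/N,0)$.

One system *emulates* another with error $p$ if there is an interface, which does not know $\mu$, with the following property. For every admissible behavior of the first system, there is an admissible behavior of the second, with the same $\mu$, such that any user's interactions with the two can be coupled to agree with probability at least $1-p$.

### C. Revisiting Three Standard Tools

Let $\operatorname{clip}(y;R)$ be the projection of $y$ onto the ball of radius $R$ about the origin.

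**(T1)** The *medoid* of a list is a member whose smallest surrounding ball containing more than half of the list has minimal radius. If more than half of the list lies within $r$ of a point, the medoid lies within $3r$ of that point. Indeed, the medoid's ball has radius at most $2r$ and meets that majority.

**(T2)** Let $Y_i\in[0,1]$ be a finite adapted sequence with conditional means $P_i$. Each of the events
$$\sum Y_i\ge2\sum P_i+t,\qquad \sum P_i\ge2\sum Y_i+2t$$
has probability at most $e^{-t}$. This follows from the conditional bounds $\mathbb Ee^{Y_i}\le e^{2P_i}$ and $\mathbb Ee^{-Y_i}\le e^{-P_i/2}$.

**(T3)** For fixed $y_n\in\mathbb R^d$ and independent uniform signs, [17, Theorem 3.5] gives
$$\Pr\Big(\Big\|\sum\pm y_n\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum\|y_n\|^2}\Big).$$

## III. AMA and Its Analysis

### A. AMA Algorithm

Fix the number of calls $K$ and an error $p\in(0,1)$. For a sufficiently large constant $C_0$, set
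$$\Lambda=\Lambda(K)=\ln\frac{12NK^2}{p},\qquad b_0=\lceil C_0\Lambda^3\rceil,\qquad \sigma_0^2=\frac{\sigma^2}{b_0},\qquad m=\Big\lceil\frac{2\Lambda}{\delta N}\Big\rceil .$$
Let $J\ge0$ be the largest integer with $2^J\le\min\{K,\sigma_0^2/\omega^2\}$, and let $J=0$ if there is none. Define
$$s_j^2=2^{-j}\sigma_0^2+\omega^2,\qquad a_j^2=37s_j^2/\delta,\qquad \theta_j=28a_{j-1}\sqrt{\Lambda/N}.$$

**Algorithm 1: Audited Multilevel Aggregation.** The server keeps a probability vector $w\in\mathbb R^N$, initially uniform, from one call to the next. On a call $q$, it runs the following *stages* for $j=0,1,\dots,J$.

1. Run $m$ rounds with query $q$ and mini-batch size $2^jb_0$. Let $c_j$ be the medoid of the $mN$ replies.
2. Run one more such round, and set $z_{n,j}=c_j+\operatorname{clip}(\tilde g_n-c_j;\,a_j\sqrt{N/\Lambda})$. Let $\mathcal W_j$ be the set of probability vectors $w'$ with $\sum_nw'_n\|z_{n,j}-c_j\|^2\le6a_j^2$.
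3. If $j\ge1$, define
$$D_j(w')=\sum_nw'_n(z_{n,j}-z_{n,j-1}),\qquad \psi_j(w')=\frac{(\|D_j(w')\|-\theta_j)_+^2}{\Lambda a_{j-1}^2}.$$
With $\psi_0=0$ and $\mathcal W_{-1}$ the whole simplex, update
$$w\leftarrow\operatorname*{argmin}_{w'\in\mathcal W_j\cap\mathcal W_{j-1}}\ \mathrm{KL}(w'\|w)+\psi_j(w'). \tag{2}$$
Abort if no feasible point has a finite objective.
4. Set $u_j=\sum_nw_nz_{n,j}$. If $j\ge1$, set $h_j=\operatorname{clip}(D_j(w);\theta_j)$.
5. If $j=J$, or if a fresh fair coin shows tails, set $\ell=j$ and return
$$\nabla=u_0+\sum_{i=1}^{\ell}2^ih_i. \tag{3}$$

Problem (2) is convex in $N$ variables, and the server does not need to know $B$.

The expectation of (3) nearly telescopes to the accurate estimate $u_J$. A manipulation that keeps $\|D_j\|$ below $\theta_j$ is therefore converted into zero-mean noise. A larger one raises the optimal value of (2), and we show that these values sum to $O(\epsilon)$ over the entire run.

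### B. Theoretical Results

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Through AMA, $\mathrm{BYZ}(N,B,\sigma,\omega)$ emulates $K$ calls of $\mathrm{REF}(\sigma^2/N,\mathcal E)$ with error $p$, with predictable perturbations, and with
$$\mathcal E=\epsilon\sigma^2+CK\Big(\epsilon+\frac\Lambda N\Big)\omega^2. \tag{4}$$
It uses $O((1+\Lambda/N)(K+\Lambda))$ rounds and has cost $O((1+\Lambda/N)K\Lambda^4)$.

When $N,K\ge\Lambda$, an optimizer thus keeps its number of communication rounds up to a constant. When $B\ge\Lambda$, heterogeneity contributes $O(\epsilon\omega^2)$ per call, which is the order of the unavoidable error floor [6].

**Theorem 2.** The oracle $\mathrm{REF}(\sigma^2/N,\epsilon\sigma^2)$ emulates any interaction of cost at most $T$ with $\mathrm{BYZ}(N,B,\sigma,0)$, with error $p$, using $O(T\Lambda(T)^3/p^2)$ calls.

The emulation in Theorem 2 produces all $N$ individual replies. It therefore covers every server, including those that use worker identities and unlimited memory or computation.

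A *task* is any family of maps $\mu$, each with a set of acceptable outputs. Let $T_{\rm B}(p)$ be the least cost of solving it in $\mathrm{BYZ}(N,B,\sigma,0)$ with worst-case failure probability $p$. Let $T_{\rm R}(p)$ be the corresponding number of calls to $\mathrm{REF}(\sigma^2/N,\epsilon\sigma^2)$. Running an optimal algorithm through either interface gives the equivalence.

**Corollary 1 (Equivalence).** For every task,
$$T_{\rm B}(2p)\lesssim T_{\rm R}(p)\,\Lambda(T_{\rm R}(p))^5,\qquad T_{\rm R}(2p)\lesssim p^{-2}\,T_{\rm B}(p)\,\Lambda(T_{\rm B}(p))^3 .$$

Predictability also lets us treat algorithms that tolerate no bias at all.

**Corollary 2 (Amortized robustness).** Let $\omega=0$. The answers of the oracle emulated in Theorem 1 can be coupled with conditionally unbiased answers of variance at most $2\sigma^2/N$ so that they differ in at most $B$ calls in expectation.

Suppose further that $M$ algorithms run consecutively through AMA with $K$ calls in total, and each fails with probability at most $p'$ against $\mathrm{REF}(2\sigma^2/N,0)$. Then the expected number of failures is at most $M(p+p')+B$.

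**Remark 1 (Scope).** Theorem 1 includes fixed Byzantine sets and i.i.d. sampling. Theorem 2 uses both adaptive corruption and history-dependent noise laws. We do not claim a converse without them, or for $\omega>0$.

## IV. Consequences for Non-Convex Learning

By Theorem 1, it suffices to analyze an optimizer under (1). Assume $f(x_0)-\inf f\le\Delta$, and let $\tilde O$ hide logarithms. Byrd-NAFL [1] uses $z_0=0$, $\beta\in[0,1)$, and
$$z_{k+1}=\beta z_k+\nabla_k,\qquad x_{k+1}=x_k-\eta(\beta z_{k+1}+\nabla_k).$$

**Corollary 3.** Each of the following guarantees is attainable with probability at least $2/3$.

(i) Let $f$ be $L$-smooth, $\tau^2\le L\Delta$, and $\beta$ fixed. Byrd-NAFL with AMA finds $x$ with $\|\nabla f(x)\|^2\lesssim\tau^2+(\epsilon+\Lambda/N)\omega^2$ at cost
$$\tilde O\Big(\frac{L\Delta}{\tau^2}+\frac{L\Delta\sigma^2}{N\tau^4}+\frac{\epsilon\sigma^2}{\tau^2}\Big).$$

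(ii) Let $\omega=0$ and $\tau\le\min\{\sigma,L\Delta/\sigma\}$. Suppose a sample $\zeta$ can be evaluated at two points, with $\mathbb E\|g(x;\zeta)-g(y;\zeta)\|^2\le L^2\|x-y\|^2$. Then $\|\nabla f(x)\|\lesssim\tau$ is reached at cost
$$\tilde O\Big(\frac{L\Delta}{\tau^2}+\frac{L\Delta\sigma}{N\tau^3}+\frac{\epsilon\sigma^2}{\tau^2}\Big).$$

(iii) Let $\omega=0$, and let $f$ be $G$-Lipschitz and continuously differentiable, with no smoothness bound. For $\rho>0$ and $\tau\le\min\{G,\Delta/\rho\}$, one finds $x$ such that an average of gradients within distance $\rho$ of $x$ has norm $O(\tau)$, at cost
$$\tilde O\Big(\frac{\Delta(G^2+\sigma^2/N)}{\rho\tau^3}+\frac{\epsilon\sigma^2}{\tau^2}\Big).$$

In (i) and (ii), the first two terms have the order of the adversary-free lower bounds [18], [19], because a run of cost $T$ has at most $T$ rounds and $NT$ samples.

The last term is also necessary in these two cases, when $2\tau\le\sigma$ and $2\tau^2\le L\Delta$. Consider $f_\pm(x)=Lx^2/2\pm2\tau x$, which share no point with $|f'_\pm|\le\tau$. Let the samples be $Lx\pm2\tau\chi/\pi$, where $\chi$ is Bernoulli with mean $\pi=4\tau^2/\sigma^2$. The adversary corrupts each worker that draws $\chi=1$ and sends $Lx$ in its place. If $T\le\epsilon\sigma^2/(40\tau^2)$, the expected number of such draws is at most $B/10$. The server then sees the same replies under both signs with probability at least $0.9$, so it cannot succeed with probability $2/3$ under both.

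## V. Concluding Remarks

For homogeneous data, an adaptive Byzantine minority amounts to one perturbation budget $\epsilon\sigma^2$ added to honest averaging, for every task and up to logarithmic factors. The server attains this with stateless workers and $N$ stored weights. AMA needs upper bounds on $\sigma$ and $\omega$. We have not optimized its constants or logarithms, and we have not tested it numerically. A matching reference oracle for heterogeneous data remains to be found.

## Appendix A: Proof of Theorem 1

Note that $J+1\le\min\{K,\Lambda\}$, so there are at most $K^2$ stages. Also, $\Lambda/N\le\epsilon\Lambda$. The choice of $J$ gives
$$2^js_{j-1}^2\le3\sigma_0^2\quad(1\le j\le J),\qquad Ks_J^2\le2\sigma_0^2+3K\omega^2. \tag{5}$$
Within a call we omit the argument $q$.

For a stage at level $j$, let $y_n=\operatorname{clip}(g_n-c_j;a_j\sqrt{N/\Lambda})$, where $g_n$ is the *clean* reply in Step 2. For a set $S$ of $H$ workers, put
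$$\bar z_S=c_j+\frac1H\sum_{n\in S}y_n,\qquad \mu_S=\frac1H\sum_{n\in S}\mu_n .$$
The next lemma treats all $S$ at once, because the adversary may choose the honest set adaptively.

**Lemma 1.** There are variables $\nu_S\ge0$, determined by the end of each stage, such that with probability at least $1-9K^2e^{-\Lambda}$ the following hold in every stage and for every $S$:

(a) $\sum_{n=1}^N\|y_n\|^2\le3Na_j^2$.

(b) $\|\bar z_S-\mu_S\|\le a_j(14\sqrt{\Lambda/N}+\nu_S)$ and $\nu_S\le6\sqrt\epsilon$.

(c) The sum of $\nu_S^2$ over all stages so far is at most $576\epsilon\Lambda$.

*Proof.* Consider the clean replies in Step 1 that lie farther than $2s_j/\sqrt\delta$ from $\mu$. By Markov's inequality, the conditional probabilities of these events sum to at most $\delta mN/4$. By (T2), fewer than $\delta mN$ of them occur, except with probability $e^{-\Lambda}$. More than half of the received replies are then within this distance, and (T1) gives
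$$\|c_j-\mu\|\le6s_j/\sqrt\delta. \tag{6}$$

Condition on the past before the replies of Step 2, and assume (6). Put $W=Na_j^2$, so that the clipping radius is $R=\sqrt{W/\Lambda}$. Assumption 1 gives
$$\sum_n\mathbb E\|g_n-c_j\|^2\le N(s_j^2+\|c_j-\mu\|^2)\le W.$$
Let $Q=\sum_n\|y_n\|^2$. Applying (T2) to $\|y_n\|^2/R^2$ gives $\Pr(Q>3W)\le e^{-\Lambda}$, which handles (a). Since $(t-R)_+\le t^2/(4R)$, the total clipping bias satisfies
$$\sum_n\|c_j+\mathbb Ey_n-\mu_n\|\le\sqrt{W\Lambda}/4. \tag{7}$$

For any fixed set $S$ of workers, let $X_S=\|\sum_{n\in S}(y_n-\mathbb Ey_n)\|$. Take an independent copy $(y'_n)$. By Markov's inequality, with probability at least $1/3$ it satisfies both $Q'\le3W$ and $X'_S\le\sqrt{3W}$. If in addition $Q\le3W$ and $X_S>\sqrt{3W}+t$, then
$$\Big\|\sum_{n\in S}(y_n-y'_n)\Big\|>t,\qquad \sum_{n\in S}\|y_n-y_n'\|^2\le12W.$$
These differences are independent and symmetric. Hence (T3) yields
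$$\Pr(X_S>\sqrt{3W}+t,\ Q\le3W)\le6e^{-t^2/(24W)}.$$

Set $t_0=\sqrt{3W}+\sqrt{24W\Lambda}$. Let $Y_S=(X_S-t_0)_+$ when (6) and (a) hold, and let $Y_S=0$ otherwise. Then $\Pr(Y_S>t)\le6e^{-\Lambda}e^{-t^2/(24W)}$ for $t\ge0$. Integrating,
$$\mathbb E\exp\big(Y_S^2/(48W)\big)\le1+6e^{-\Lambda}.$$
Over at most $K^2$ stages, these conditional bounds multiply to at most $e$. There are at most $N^B$ sets of size $H$. Thus, except with probability $e^{-\Lambda}$, all of them satisfy
$$\sum_{\rm stages}\frac{Y_S^2}{48W}\le B\ln N+\Lambda+1\le3B\Lambda .$$
Define $\nu_S=2Y_S/(Na_j)$. The last display is (c). The first part of (b) follows from (7), $H\ge N/2$, and $t_0+\sqrt{W\Lambda}/4\le7\sqrt{W\Lambda}$.

Finally, for the set $[N]$ of all workers, $Y_{[N]}=0$ except with probability $6e^{-\Lambda}$. Applying Cauchy–Schwarz to the $B$ workers outside $S$ then gives
$$X_S\le t_0+\sqrt{3BW}+\sqrt{BW},$$
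so $\nu_S\le6\sqrt\epsilon$. The failure probabilities sum to at most $(8K^2+1)e^{-\Lambda}$. ∎

Call a stage *good* if (a)–(c) hold in it and in all earlier stages. For $j\ge1$, define the telescoping defect
$$r_j=u_j-u_{j-1}-h_j .$$

**Lemma 2.** AMA does not abort in a good stage, and every good stage satisfies
$$\|u_j-\mu\|^2\lesssim(\epsilon+\Lambda/N)s_j^2. \tag{8}$$
Moreover, summing over the good stages with $j\ge1$ in all calls,
$$\sum2^j\|r_j\|^2\lesssim\Lambda\epsilon\sigma_0^2. \tag{9}$$

*Proof.* The argument is pathwise. Choose a set $S$ of $H$ workers that are uncorrupted through the last good stage, and let $w^*$ be uniform on $S$. By (a), $w^*$ is feasible for (2) in every good stage.

The vector $\mu_S$ cancels in $D_j(w^*)$. Therefore (b) gives
$$\psi_j(w^*)\le2(\nu_{S,j}^2+\nu_{S,j-1}^2)/\Lambda,$$
where the second subscript is the level within the call. By (c), these penalties sum to at most $2304\epsilon$.

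Let $w$ and $w^+$ be the weights before and after (2), and let $F$ be its objective. Suppose inductively that $\mathrm{KL}(w^*\|w)<\infty$. Then $F(w^*)$ is finite and the minimizer exists. For $w^t=(1-t)w^++tw^*$, the identity
$$(1-t)\mathrm{KL}(w^+\|w)+t\,\mathrm{KL}(w^*\|w)=\mathrm{KL}(w^t\|w)+(1-t)\mathrm{KL}(w^+\|w^t)+t\,\mathrm{KL}(w^*\|w^t)$$
and the convexity of $\psi_j$ imply
$$F(w^+)\le F(w^t)\le(1-t)F(w^+)+tF(w^*)-t\,\mathrm{KL}(w^*\|w^t).$$
Dividing by $t$ and letting $t\downarrow0$, we obtain
$$F(w^+)+\mathrm{KL}(w^*\|w^+)\le\mathrm{KL}(w^*\|w)+\psi_j(w^*).$$
This continues the induction. Initially $\mathrm{KL}(w^*\|w)=\ln(N/H)\le2\epsilon$. Telescoping shows that, throughout the good stages,
$$\sum F(w^+)\le2306\epsilon,\qquad \mathrm{KL}(w^*\|w^+)\le2306\epsilon. \tag{10}$$

For any $w,w'\in\mathcal W_j$, Cauchy–Schwarz and the standard bound $\sum_n(\sqrt{w'_n}-\sqrt{w_n})^2\le\mathrm{KL}(w'\|w)$ give
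$$\Big\|\sum_n(w'_n-w_n)z_{n,j}\Big\|^2\le\mathrm{KL}(w'\|w)\sum_n2(w_n+w'_n)\|z_{n,j}-c_j\|^2\le24a_j^2\,\mathrm{KL}(w'\|w). \tag{11}$$
Applied to $w^+$ and $w^*$, this yields $\|u_j-\bar z_S\|^2\lesssim\epsilon a_j^2$. Also $\|\mu_S-\mu\|\le\sqrt{BN}\,\omega/H\le2\sqrt\epsilon\,\omega$. Together with (b), this proves (8).

For $j\ge1$, both $w$ and $w^+$ belong to $\mathcal W_{j-1}$, and
$$r_j=\sum_n(w_n^+-w_n)z_{n,j-1}+\big(D_j(w^+)-h_j\big).$$
The second term has squared norm $\Lambda a_{j-1}^2\psi_j(w^+)$. By (11), $\|r_j\|^2\le48\Lambda a_{j-1}^2F(w^+)$. Now (5) and (10) give (9). ∎

We next construct the reference oracle. It runs the Byzantine system and AMA internally, with one modification. From the first stage that is not good onward, it sets $u_j=\mu$ and $h_j=0$, while continuing to toss the coins.

The modified run satisfies (8) in every stage. It has at most one additional nonzero defect, namely $\mu-u_{j-1}$ at the first modified stage. By (5) and (8), this adds $O(\Lambda\epsilon\sigma_0^2)$ to (9). Let $V_k=\sum_{j=1}^{\ell}2^j\|r_j\|^2$ be the contribution of call $k$. Then, surely,
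$$\sum_kV_k\le A:=C\Lambda\epsilon\sigma_0^2. \tag{12}$$

Let $\mathbb E_k$ condition on everything through Step 4 of stage $0$ in call $k$. Put $I_j=\mathbf 1\{\ell\ge j\}$, so that $\mathbb E_kI_j=2^{-j}$. Define
$$Z=\sum_{j=1}^J2^jI_jh_j,\qquad \xi_k=Z-\mathbb E_kZ,\qquad e_k=u_0+\mathbb E_kZ-\mu .$$
Then $\nabla_k=\mu+\xi_k+e_k$, the noise is centered, and $e_k$ is predictable.

*Variance.* By (5), $\|Z\|\le\sum_{j=1}^{\ell}2^j\theta_j\lesssim2^{\ell/2}\sigma_0\sqrt{\Lambda/N}$. Since $\mathbb E_k2^\ell\le J+1$,
$$\mathbb E_k\|\xi_k\|^2\lesssim\Lambda^2\sigma_0^2/N. \tag{13}$$

*Bias.* The coin that starts stage $j$ is tossed after $u_{j-1}$ is fixed. Hence
$$\mathbb E_k[2^jI_j(u_{j-1}-\mu)]=\mathbb E_k[2^{j-1}I_{j-1}(u_{j-1}-\mu)].$$
Substituting $h_j=u_j-u_{j-1}-r_j$ and telescoping, we obtain
$$e_k=\mathbb E_k[2^JI_J(u_J-\mu)]-\sum_{j=1}^J\mathbb E_k[2^jI_jr_j].$$
By Cauchy–Schwarz, $\|\mathbb E_k[2^jI_jr_j]\|^2\le\mathbb E_k[2^jI_j\|r_j\|^2]$. With (8), this gives
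$$\|e_k\|^2\lesssim(\epsilon+\Lambda/N)s_J^2+J\,\mathbb E_kV_k .$$
Apply (T2) to $V_k/A$ and use (12). Except with probability $e^{-\Lambda}$, we have $\sum_k\mathbb E_kV_k\le2A(1+\Lambda)$. By (5), it follows that
$$\sum_k\|e_k\|^2\lesssim\Lambda^3\epsilon\sigma_0^2+K(\epsilon+\Lambda/N)\omega^2. \tag{14}$$

For large $C_0$, (13) is at most $\sigma^2/N$ and (14) is at most (4). To enforce the budget surely, let the oracle answer exactly from the first call whose perturbation would exceed it. This decision is predictable, so (1) holds.

*Resources.* The stopping levels $\ell_k$ are independent. Applying (T2) to $2^{\ell_k}/K$ gives $\sum_k2^{\ell_k}\le3K\Lambda$. Since $\mathbb Ee^{\ell_k/2}\le e^2$, we also have $\sum_k\ell_k\le4K+2\Lambda$. Each bound fails with probability at most $e^{-\Lambda}$, and the server aborts before violating either.

The run therefore has at most $(m+1)(5K+2\Lambda)$ rounds and cost at most $6(m+1)b_0K\Lambda$. It agrees with the reference oracle except with probability $(9K^2+3)e^{-\Lambda}\le p$. ∎

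## Appendix B: Proof of Theorem 2

In this appendix, put $v=\sigma^2/N$, $\Lambda=\Lambda(T)$, $J=\lceil\log_2T\rceil$, and $b_0=\lceil C_1\Lambda/p\rceil$ for a large constant $C_1$. Note that $J+1\le\min\{2T,\Lambda\}$.

*The interface.* For a round $(q,b)$, let $n_j=2^jbb_0$. Stage $j$ forms $\lceil8\Lambda\rceil$ averages, each from $n_j$ fresh calls at $q$, and takes their medoid $u_j$. For $j\ge1$, set
$$h_j=\operatorname{clip}\big(u_j-u_{j-1};\,24\sqrt{v/n_{j-1}}\big).$$
Let $\ell_1,\dots,\ell_N\in\{0,\dots,J\}$ be independent, with $\Pr(\ell_n\ge j)=2^{-j}/N$ for $1\le j\le J$. The reply of worker $n$ is
$$\tilde g_n=u_0+N\sum_{j=1}^{\ell_n}2^jh_j .$$
Only the stages up to $\ell^*=\max_n\ell_n$ are executed, and
$$2^{-j-1}\le\Pr(\ell^*\ge j)\le2^{-j}. \tag{15}$$

The interface samples $\ell^*$ sequentially, deciding whether to continue only after each stage. It then samples $(\ell_n)$ given their maximum. During stage $j$, the oracle thus knows only that $\ell^*\ge j$.

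Consequently, we may generate the same process in another order. First run all stages $0,\dots,J$. Then draw $(\ell_n)$ independently, and reset the oracle to its state after stage $\ell^*$. We use this order below and regard the complete list of stages as part of the past.

*Clean replies.* Conditional on this past, the $\tilde g_n$ are independent with common mean $y=u_0+\sum_{j=1}^Jh_j$. For large $C_1$, their variances are at most
$$\mathbb E\|\tilde g_n-u_0\|^2\le\frac{CN^2v}{bb_0}\,\mathbb E\big[2^{\ell_n}\mathbf 1\{\ell_n\ge1\}\big]\le\frac{CJ\sigma^2}{bb_0}\le\frac{\sigma^2}{2b}.$$
We correct their mean by rare large values, a device used for the lower bound in [5]. Let $\chi_n$ be independent Bernoulli variables with mean
$$\pi=\min\{1,\,2b\|y-\mu\|^2/\sigma^2\}.$$
Define $g_n=\tilde g_n+\chi_n(\mu-y)/\pi$, with no correction if $\pi=0$. The correction has variance $\|y-\mu\|^2(1/\pi-1)\le\sigma^2/(2b)$. Thus the $g_n$ satisfy Assumption 1 with $\omega=0$.

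The adversary corrupts worker $n$ when $\chi_n=1$, provided that its budget allows, and makes corrupted workers send $\tilde g_n$. This is an admissible Byzantine system. It agrees with the interface as long as at most $B$ of the variables $\chi_n$ equal one over the whole run.

*Number of corruptions.* Let $E_j$ be the sum of the squared perturbations in stage $j$. The perturbation in each average has norm at most $\sqrt{E_j/n_j}$. The noise in an average exceeds $4\sqrt{v/n_j}$ with conditional probability at most $1/16$. By (T2) and (T1), except with probability $e^{-\Lambda}$,
$$\|u_j-\mu\|\le12\sqrt{v/n_j}+3\sqrt{E_j/n_j}. \tag{16}$$
There are at most $2T^2$ stages, so (16) holds in all of them except with probability $p/6$.

In a round where (16) holds at every level, clipping changes $u_j-u_{j-1}$ by at most $3\sqrt{E_j/n_j}+3\sqrt{E_{j-1}/n_{j-1}}$. Hence $\|y-\mu\|\le12\sqrt{v/n_J}+6\sum_{j=0}^J\sqrt{E_j/n_j}$, and
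$$b\|y-\mu\|^2\le\frac1{b_0}\Big(\frac{288v}{T}+72\Lambda\sum_{j=0}^J2^{-j}E_j\Big).$$
The executed stages have total squared perturbation at most $\epsilon\sigma^2$. Since $\ell^*$ is independent of the complete list of stages, (15) implies
$$\mathbb E\sum_{\rm rounds}\sum_j2^{-j}E_j\le2\epsilon\sigma^2 .$$
The expected number of ones among the $\chi_n$ in rounds satisfying (16) is therefore at most $(576+288\Lambda B)/b_0$. For large $C_1$, this number exceeds $B$ with probability at most $p/3$.

Finally, by (15), the expected number of calls is at most $T\lceil8\Lambda\rceil b_0(J+1)\lesssim T\Lambda^3/p$. Aborting at $3/p$ times this bound adds error at most $p/3$. The total error is below $p$. ∎

## Appendix C: Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Draw a fresh Bernoulli variable $\chi_k$ with mean $\pi_k=\min\{1,N\|e_k\|^2/\sigma^2\}$. Set $\nabla'_k=\nabla_k-\chi_ke_k/\pi_k$, with no correction if $\pi_k=0$. Since $e_k$ is predictable, $\nabla_k'$ is conditionally unbiased with variance at most $2\sigma^2/N$. Also $\sum_k\pi_k\le N\epsilon=B$.

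For each algorithm, condition on the history before it starts. Unless some $\chi_k=1$ during its run, it receives the answers of an admissible $\mathrm{REF}(2\sigma^2/N,0)$. Summing the failure probabilities, including the emulation error, proves the claim. ∎

*Proof of Corollary 3.* We prove bounds in expectation under (1). A uniformly chosen iterate or epoch, Markov's inequality, and Theorem 1 with $p=1/6$ then give the statements.

(i) Put $\bar\eta=\eta/(1-\beta)$ and $\phi_\beta=(2\beta^2-\beta+1)/(1-\beta)$. For $L$-smooth $f$ and arbitrary vectors $\nabla_k$, [1, Appendix A] proves the pathwise inequality
$$\sum_{k<K}\langle\nabla f(x_k),\nabla_k\rangle\le\frac\Delta{\bar\eta}+\frac{\bar\eta L\phi_\beta}2\sum_{k<K}\|\nabla_k\|^2 .$$
Under (1), each term on the left has expectation at least $\mathbb E[\frac34\|\nabla f(x_k)\|^2-\|e_k\|^2]$. Moreover, $\|\nabla_k\|^2\le3(\|\nabla f(x_k)\|^2+\|\xi_k\|^2+\|e_k\|^2)$. For $\bar\eta L\phi_\beta\le1/6$, we obtain
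$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2\Delta}{\bar\eta K}+\frac{3\bar\eta L\phi_\beta\sigma^2}N+\frac{3\mathcal E}K .$$
Choose $\bar\eta L\phi_\beta=\min\{1/6,N\tau^2/\sigma^2\}$ and $K=\lceil(\Delta/\bar\eta+\epsilon\sigma^2)/\tau^2\rceil$.

(ii) We use SPIDER [20], with epoch length $P=\lceil\sigma/\tau\rceil$ and $r=\lceil P/N\rceil$. Each step moves a distance $\tau/L$ against an estimate $v_t$, in any direction if $v_t=0$. At the start of an epoch, $v_t$ is the average of $Pr$ gradient calls. At each later step, we add to it $\tau/\sigma$ times the average of $r$ calls with target
$$(\sigma/\tau)\big(\nabla f(x_t)-\nabla f(x_{t-1})\big).$$
A single sample for this query has variance at most $\sigma^2$, as required.

In $v_t$, the squared coefficients of the calls sum to at most $1/(Pr)+P\tau^2/(\sigma^2r)\le5/(Pr)$. Its noise therefore has second moment at most $5\sigma^2/(NPr)\le5\tau^2$. By Cauchy–Schwarz within each epoch, the squared perturbations of all the $v_t$ sum to at most $5\mathcal E/r$. Smoothness gives
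$$f(x_{t+1})\le f(x_t)-\frac\tau L\|\nabla f(x_t)\|+\frac{2\tau}L\|v_t-\nabla f(x_t)\|+\frac{\tau^2}{2L}.$$
Over $I$ steps, the average expected gradient norm is thus $O\big(L\Delta/(\tau I)+\tau+\sqrt{\mathcal E/(rI)}\big)$.

Take $I$ to be the least multiple of $P$ that is at least $(L\Delta+\mathcal E/r)/\tau^2$. The number of calls is at most $2rI\lesssim rL\Delta/\tau^2+\mathcal E/\tau^2+rP$. The last term is $O(\sigma/\tau+\sigma^2/(N\tau^2))$, which is absorbed because $\tau\le L\Delta/\sigma$ and $\epsilon\ge1/N$.

(iii) We use the conversion of Cutkosky et al. [21]. Put $V^2=G^2+\sigma^2/N$, $P=\lceil V^2/\tau^2\rceil$, and $D=\rho/P$. Start each epoch of $P$ steps with $v_t=0$. Set $x_t=x_{t-1}+v_t$, query a uniform point $y_t$ of the segment $[x_{t-1},x_t]$, and update
$$v_{t+1}=\operatorname{clip}\big(v_t-D\nabla_t/(V\sqrt P);\,D\big).$$
Then $\mathbb E[f(x_t)-f(x_{t-1})]=\mathbb E\langle\nabla f(y_t),v_t\rangle$. All queries in an epoch lie within $\rho$ of its starting point.

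Let $\bar g$ be the average of $\nabla f(y_t)$ over the epoch. Choose $u$ with $\|u\|\le D$ and $\langle\bar g,u\rangle=-D\|\bar g\|$. Then
$$\sum_t\langle\nabla f(y_t),v_t\rangle=-DP\|\bar g\|+\sum_t\langle\nabla_t,v_t-u\rangle-\sum_t\langle\xi_t+e_t,v_t-u\rangle .$$
The regret bound for projected gradient descent bounds the middle sum by $DV\sqrt P/2+D\sum_t\|\nabla_t\|^2/(2V\sqrt P)$. The noise in the last sum contributes at most $DV\sqrt P$ in expectation, and the perturbations contribute at most $2D\sum_t\|e_t\|$.

Summing over $K/P$ epochs shows that the average of $\mathbb E\|\bar g\|$ is at most
$$\frac{\Delta}{DK}+\frac{3V}{\sqrt P}+\frac{3\mathcal E}{2V\sqrt P\,K}+2\sqrt{\frac{\mathcal E}K}.$$
This is $O(\tau)$ when $K$ is the least multiple of $P$ that is at least $\Delta P/(\rho\tau)+\mathcal E/\tau^2$. ∎

## References

[1] L. Xu, X. Fan, G. Wang, R. Zeng, X. Hu, and Y. Dong, "A Byzantine-robust federated learning with Nesterov's momentum," arXiv:2511.02657.

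[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," *NeurIPS*, 2017.

[3] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[4] Y. Allouah et al., "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[5] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," *ICML*, 2021.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[7] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," *NeurIPS*, 2018.

[8] Z. Allen-Zhu, F. Ebrahimian, J. Li, and D. Alistarh, "Byzantine-resilient non-convex stochastic gradient descent," *ICLR*, 2021.

[9] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337.

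[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329.

[11] R. Dorfman, N. Yehya, and K. Y. Levy, "Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers," *ICML*, 2024.

[12] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, "Online robust mean estimation," *SODA*, 2024.

[13] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[14] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," *NeurIPS*, 2021.

[15] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, 1975.

[16] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

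[18] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[19] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[20] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[21] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.
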